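# Parameter Compilation with Exponentially Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A problem is compilable if its instances can be solved efficiently once a polynomial-length string has been precomputed from their parameter. The main theorem of Chen's framework rules this out, unless the polynomial hierarchy collapses, for problems that are hard under reductions producing polynomially many parameters on the inputs of length $n$. We prove the same conclusion, under the same assumption and throughout the hierarchy, for reductions producing up to $2^{n-n^\varepsilon}$ parameters, for any $\varepsilon>0$. The statement is false with $2^n/n^a$ in place of this bound, for every constant $a$. Assuming $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$, we also show that the threshold for reductions from 3-SAT on $\nu$ variables is $2^{\Theta(\nu^3)}$, and we find the corresponding thresholds for hitting set and circuit satisfiability.

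## 1 Introduction

When many instances of a problem have a part in common, that part can be processed once, off-line, and the result used for all of them. How much of an instance must be known in advance for this to help? Take satisfiability of 3CNF formulas on $\nu$ variables. If only $\nu$ is known, then a useful precomputation of polynomial length amounts to a polynomial-size circuit for 3-SAT. If all $O(\nu^3)$ bits of the formula are known, then one precomputed bit suffices. In this article we show that, unless the polynomial hierarchy (PH) collapses, compilation begins to help only near the second extreme.

We work in the framework of Chen [7], which builds on that of Cadoli, Donini, Liberatore and Schaerf [6] (CDLS). A problem is a language $Q$ with a map $\kappa$ that assigns a parameter to each instance. It belongs to $\mathsf{poly\text{-}comp\text{-}}\mathcal C$ if a polynomial-length compilation of the parameter brings its complexity down to $\mathcal C$. Evidence against compilability comes from hardness for subclasses called $\mathsf{chopped\text{-}}\mathcal C$. Chen's main theorem [7, Theorem 19] concerns distinct classes $\mathcal C,\mathcal C'$ of the PH, where the level of $\mathcal C'$ is at most that of $\mathcal C$. It says that a $\mathsf{chopped\text{-}}\mathcal C$-hard problem is outside $\mathsf{chopped\text{-}}\mathcal C'$, unless the PH collapses. Hardness here requires each language in $\mathcal C$ to reduce to $Q$ in such a way that the $2^n$ inputs of length $n$ produce only $n^{O(1)}$ parameters.

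We call a problem *weakly $\mathcal C$-hard* if such reductions exist with $2^{n-n^\varepsilon}$ in place of $n^{O(1)}$, where $\varepsilon>0$ may depend on the language. The parameter may thus retain all but a vanishing fraction of the bits of the input. Our main result is that, for the same pairs of classes, a weakly $\mathcal C$-hard problem is outside $\mathsf{poly\text{-}comp\text{-}}\mathcal C'$ unless the PH collapses (Theorem 12). When $\mathcal C'$ is at level one or higher, the result has an exact converse in terms of advice classes (Theorem 14).

The bound is close to the best possible. The saving $n^\varepsilon$ in the exponent cannot be lowered to $O(\log n)$ (Proposition 5). For $\mathsf{NP}$, under an exponential hardness assumption, it can be lowered to $\omega(\log^2 n)$ (Proposition 16). We also treat three of the four problems in Chen's completeness theorem [7, Theorem 30]. For reductions from these, assuming $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$, we determine the admissible number of parameters up to a constant factor in the exponent (Theorem 18).

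The proof uses instances made of a short *key* and a long *table*. The key is a list of hard questions. Their answers select a hash function, which turns the table into one more hard question. If the parameter loses information, then many tables share a parameter, and some hash function maps these tables onto all questions. There are then two cases. Either a few parameters account for all questions under correctly selected hash functions, or for every key one can certify that some vector of answers is wrong. In both cases a compilation yields short advice for the hard language.

**Related work.** Liberatore [12] gave sufficient conditions for hardness in the CDLS framework. Chen's framework was developed further by Arteche [3] and applied by Berkholz and Chen [4].

The closest earlier lower bounds that we know come from the covering argument of Fortnow and Santhanam [10], as extended by Buhrman and Hitchcock [5] and by Dell and van Melkebeek [8]. Applied to compilation, that argument handles $2^{n^{1-\varepsilon}}$ parameters, and parameters of $\nu^{3-\varepsilon}$ bits for 3-SAT. We raise these exponents to $n-n^\varepsilon$ and $\Omega(\nu^3)$. The bounds of [8] also hold for protocols with many rounds, which we do not address. Our first case uses the covering argument, and our second uses a theorem of Amir, Beigel and Gasarch [1].

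More is known about *compression*, where a short string must determine the answer by itself. Applebaum et al. [2] obtain nearly optimal incompressibility against circuits of a fixed polynomial size, under an exponential hardness assumption. Fomin and Golovach [9] use collisions of a compression as certificates, and our second case is in the same spirit. Roy [13] obtains a tight conditional compression bound for feedback vertex set by having an instance read an entry of a stored table. We borrow the use of a table from that work. A table lookup alone does not obstruct compilation, since the address can be precomputed and the entry read on-line. This is why our table yields a further hard question.

## 2 Preliminaries

Strings are binary, logarithms are to base two, and $[t]=\{1,\dots,t\}$. Circuits have fan-in two, and their size counts all gates, including inputs and outputs. Outputs of varying length are padded unambiguously. A *non-uniform reduction* is a many-one reduction computed by circuits of polynomial size.

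A *parameterization* is a polynomial-time computable map from strings to strings. Examples are $\mathrm{len}(x)=1^{|x|}$ and the map $\pi_1$ that returns the first entry of a pair. A *parameterized problem* $(Q,\kappa)$ consists of a language and a parameterization. We assume that there are strings $q_Y\in Q$ and $q_N\notin Q$, and fix them.

The *classes of the PH at level $i$* are $\Sigma^p_i$ and $\Pi^p_i$; level zero is $\mathsf{PTIME}$. As in [7], $\mathcal C'$ is *above* $\mathcal C$ if it is the same class or has a higher level. A language $L$ is in $\mathcal C/\mathrm{poly}$ if there are $B\in\mathcal C$ and strings $a_n$ of polynomial length such that $y\in L\Leftrightarrow(a_{|y|},y)\in B$. Yap [14] proved that the PH collapses if $\Sigma^p_i\subseteq\Pi^p_i/\mathrm{poly}$ or $\Pi^p_i\subseteq\Sigma^p_i/\mathrm{poly}$ for some $i\ge1$.

## 3 Framework

### 3.1 Problem classes

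We recall two definitions from [7].

**Definition 1.** A function $g$ is *poly-compilable* with respect to $\kappa$ if $g(x)=f(c(\kappa(x)),x)$, where $f$ is polynomial-time computable and $c$ is computable with polynomially bounded output length. The problem $(Q,\kappa)$ is in $\mathsf{poly\text{-}comp\text{-}}\mathcal C$ if such a function $g$ reduces $Q$ to a language in $\mathcal C$. It is in $\mathsf{chopped\text{-}}\mathcal C$ if $g$ can be chosen so that, in addition, $|g(x)|$ is polynomially bounded in $|\kappa(x)|$.

**Definition 2.** A *poly-comp reduction* from $(A,\kappa_A)$ to $(Q,\kappa)$ is a many-one reduction $g$ that is poly-compilable with respect to $\kappa_A$, and for which $\kappa(g(x))$ always occurs in a list $\Lambda(\kappa_A(x))$. Here $\Lambda$ is computable with polynomially bounded output length.

Hardness for $\mathsf{chopped\text{-}}\mathcal C$ refers to these reductions. If $A\in\mathcal C$, then $(A,\mathrm{len})$ is in $\mathsf{chopped\text{-}}\mathcal C$, and it is complete for that class when $A$ is $\mathcal C$-complete [7, Propositions 14 and 16].

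### 3.2 Reduction

We measure a reduction by the number of parameters that it produces. It will be enough to count those arising from one of the two answers.

**Definition 3.** Let $(Q,\kappa)$ be a parameterized problem and let $g$ reduce a language $A$ to $Q$.

- The *spread* of $g$ on a finite set $S$ is the smaller of $|\kappa(g(S\cap A))|$ and $|\kappa(g(S\setminus A))|$.
- The reduction has *saving* $\sigma(n)$ if its spread on $\{0,1\}^n$ is at most $2^{n-\sigma(n)}$ for all large $n$.

The problem $(Q,\kappa)$ is *weakly $\mathcal C$-hard* if each $A\in\mathcal C$ has, for some $\varepsilon>0$, a non-uniform reduction to $Q$ with saving $n^\varepsilon$.

**Proposition 4.** *Every $\mathsf{chopped\text{-}}\mathcal C$-hard problem is weakly $\mathcal C$-hard.*

*Proof.* Let $A\in\mathcal C$. If $A$ or its complement is empty, use a constant map. Otherwise take a poly-comp reduction from $(A,\mathrm{len})$. Hard-wiring $c(1^n)$ gives polynomial-size circuits, and the spread on $\{0,1\}^n$ is at most the number of entries of $\Lambda(1^n)$. ∎

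A logarithmic saving is compatible with compilability.

**Proposition 5.** *For each class $\mathcal C$ of the PH, there is a problem in $\mathsf{poly\text{-}comp\text{-}PTIME}$ to which every $A\in\mathcal C$ reduces in polynomial time with saving $a\log n$, for every constant $a>0$.*

*Proof.* Let $B$ be $\mathcal C$-complete. Let $Q$ consist of the pairs $((z_1,\dots,z_t),i)$ with $z_i\in B$. Compiling a list into its vector of answers shows that $(Q,\pi_1)\in\mathsf{poly\text{-}comp\text{-}PTIME}$.

Let $\rho$ reduce $A$ to $B$. Write an input of length $n$ as $uv$, where $|v|=\min(n,\lceil a\log n\rceil)$. Map it to the list of all $\rho(uv')$ with $|v'|=|v|$, paired with the position of $v$. The parameter depends only on $u$ and $n$. ∎

We next show that a saving of $n^\varepsilon$ can be converted into a polynomial bound on the number of parameters, at the price of nondeterminism.

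**Definition 6.** A *nondeterministic reduction of size $T$* from $L$ to $(Q,\kappa)$ *at length $s$* is a circuit of size at most $T$ that takes $y\in\{0,1\}^s$ and a guess, and either rejects or outputs a string. We require that:

- for each $y$, some guess gives an output;
- each output $q$ on $y$ satisfies $q\in Q\Leftrightarrow y\in L$;
- over all $y$ and all guesses, the outputs have at most $T$ distinct parameters.

**Theorem 7.** *Let $\mathcal C$ be a class of the PH at level at least one, and let $(Q,\kappa)$ be weakly $\mathcal C$-hard. Then each $L\in\mathcal C$ has nondeterministic reductions to $(Q,\kappa)$ of size polynomial in the length.*

The theorem needs no complexity assumption. Its proof uses four lemmas. The first is a form of the leftover hash lemma [11], and the second is a circuit form of [1, Theorem 4.4 of the long version]. Proofs of these two are given in Appendix A.

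**Lemma 8.** *Let $s,b\ge1$ and $\ell\ge 2s+1+\log b$ be integers. There are maps $H_w:\{0,1\}^b\to\{0,1\}^s$, indexed by $w\in\{0,1\}^{3\ell}$ and uniformly computable in time polynomial in $b+\ell$, with the following property. For each $X\subseteq\{0,1\}^b$ with $|X|\ge2^{2s+1}$, some $w$ satisfies $H_w(X)=\{0,1\}^s$.*

A *labelling* of a tuple of strings attaches a bit to each entry. It is *correct* for $L$ if exactly the entries in $L$ receive the bit 1.

**Lemma 9.** *Let $R$ be a set of labelled $N$-tuples of $s$-bit strings, accepted by a nondeterministic circuit of size $T$. Suppose that every $N$-tuple has a labelling in $R$, and that no member of $R$ is correct for $L$. Then $L\cap\{0,1\}^s$ and $\{0,1\}^s\setminus L$ have nondeterministic circuits of size polynomial in $T+N+s$.*

Given $s$ and $r$, a *key* is a tuple $\Phi=(\varphi_{i,a})_{i\in[r],\,a\in\{0,1\}}$ of $s$-bit strings. Relative to a language $L$, the key *encodes* $w\in\{0,1\}^r$ if
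$$\varphi_{i,w_i}\in L\quad\text{and}\quad\varphi_{i,1-w_i}\notin L\qquad\text{for all } i\in[r].$$
A key encodes at most one string. The next lemma is the main step.

**Lemma 10.** *For each parameterized problem $(Q,\kappa)$ there is a polynomial $p$ for which the following holds. Let $L$ be a language, and let $s,r,m,e,T$ be positive integers with $e\le m$ and $T\ge2rs+m$. Let $w$ range over $\{0,1\}^r$, $x$ over $\{0,1\}^m$, and $\Phi$ over keys. Suppose that maps $(w,x)\mapsto h_w(x)\in\{0,1\}^s$ and $(\Phi,x)\mapsto G(\Phi,x)$ have circuits of size at most $T$, and that:*

- *(a) for each $X\subseteq\{0,1\}^m$ with $|X|\ge2^{m-e}$, some $w$ satisfies $h_w(X)=\{0,1\}^s$;*
- *(b) if $\Phi$ encodes $w$, then $G(\Phi,x)\in Q\Leftrightarrow h_w(x)\in L$;*
- *(c) the values of $G$ inside $Q$, or those outside $Q$, have at most $2^e$ distinct parameters.*

*Then $L$ has a nondeterministic reduction of size $p(T)$ to $(Q,\kappa)$ at length $s$.*

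*Proof.* Let $P$ be the set of at most $2^e$ parameters given by (c). We assume that it comes from the values inside $Q$. Otherwise, replace $q_N$ by $q_Y$ in Case 1 below.

We first hash the parameters to $e$ bits. Represent the parameters of all values of $G$ by distinct elements of a field $\mathbb F_{2^u}$, where $e\le u\le T^{O(1)}$. Let $\psi(k)$ be the first $e$ bits of the value at $k$ of a random polynomial of degree less than $e+2$. The values of $\psi$ at any $e+2$ distinct points are independent and uniform. So the probability that some $e+2$ members of $P$ receive the same value is at most
$$\binom{2^e}{e+2}2^{-e(e+1)}\le\frac{2^e}{(e+2)!}<1.$$
Fix $\psi$ so that each value is taken by at most $e+1$ members of $P$. The map
$$\lambda(\Phi,x)=\psi(\kappa(G(\Phi,x)))$$
has a circuit of size $T^{O(1)}$.

A *cell* of a key $\Phi$ is a nonempty set of the form $\{x:\lambda(\Phi,x)=z\}$. Call a set *exposed* if it equals $h_w(X)$, where $X$ is a cell of a key that encodes $w$. Put $M=2rs+m$. An exposed set is determined by the key and one member of the cell, so there are at most $2^M$ exposed sets.

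*Case 1: every $M$-tuple of $s$-bit strings has all its entries in a single exposed set.*

Let $U\subseteq\{0,1\}^s$ be nonempty. The sets $(U\cap V)^M$, with $V$ exposed, cover $U^M$. Hence some exposed $V$ satisfies $|U\cap V|^M\ge|U|^M/2^M$, and so contains at least half of $U$. Applying this repeatedly to the strings not yet covered, we cover $\{0,1\}^s$ by at most $s+1$ exposed sets.

Let the $j$th of these sets come from the key $\Phi_j$, the string $w_j$ that it encodes, and the cell with value $z_j$. Put $P_j=P\cap\psi^{-1}(z_j)$. We hard-wire all the $\Phi_j,w_j,z_j,P_j$. On input $y$, the reduction guesses $j$ and $x$, and rejects unless
$$\lambda(\Phi_j,x)=z_j\quad\text{and}\quad h_{w_j}(x)=y.$$
It then computes $q=G(\Phi_j,x)$. It outputs $q$ if $\kappa(q)\in P_j$, and outputs $q_N$ otherwise.

Since the exposed sets form a cover, some guess gives an output. By (b), $q\in Q\Leftrightarrow y\in L$. If $\kappa(q)\notin P_j$, then $\kappa(q)\notin P$, because $\psi(\kappa(q))=z_j$. In that event $q\notin Q$, so the output $q_N$ is correct. At most $(s+1)(e+1)+1$ parameters occur among the outputs.

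*Case 2: there are $y_1,\dots,y_M\in\{0,1\}^s$ that do not lie together in any exposed set.*

Hard-wire these strings. Say that $w$ is *refuted* for $\Phi$ if there are $x_1,\dots,x_M$ with
$$\lambda(\Phi,x_1)=\dots=\lambda(\Phi,x_M)\quad\text{and}\quad h_w(x_j)=y_j\ \text{ for all }j\in[M].$$
This condition has a nondeterministic circuit of size $T^{O(1)}$.

If $\Phi$ encodes $w$, then $w$ is not refuted for $\Phi$. Otherwise the $x_j$ would lie in one cell $X$, and the exposed set $h_w(X)$ would contain every $y_j$.

On the other hand, every key has a refuted string, whether or not the key encodes anything. Indeed, $\lambda$ takes at most $2^e$ values, so the key has a cell of size at least $2^{m-e}$. By (a), some $h_w$ maps this cell onto $\{0,1\}^s$, and this $w$ is refuted.

Whenever $w$ is refuted for $\Phi$, place in $R$ the labelling of $\Phi$ that gives each $\varphi_{i,w_i}$ the bit 1 and each $\varphi_{i,1-w_i}$ the bit 0. This labelling is correct exactly when $\Phi$ encodes $w$. Thus $R$ satisfies the hypotheses of Lemma 9, with $N=2r$. That lemma gives nondeterministic circuits of size $T^{O(1)}$ for membership and for non-membership in $L$ at length $s$. The reduction guesses an accepting computation of one of them, and outputs $q_Y$ or $q_N$ accordingly. ∎

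We apply Lemma 10 through a language $\mathrm{Sel}(L)$. For a string of length $n$ that begins with $1^s0$, where $s\ge1$, put
$$\ell=2s+1+\lceil\log n\rceil,\qquad r=3\ell,\qquad m=n-s-1-2rs.$$
If $m\ge1$, parse the string as $1^s0\,\Phi\,x$, with $\Phi$ a key and $x\in\{0,1\}^m$. Take the maps $H_w$ of Lemma 8 with $b=m$. The string belongs to $\mathrm{Sel}(L)$ if and only if
$$\exists w\in\{0,1\}^r:\quad H_w(x)\in L\ \text{ and }\ \varphi_{i,w_i}\in L\text{ for all }i\in[r].$$
No other strings belong to $\mathrm{Sel}(L)$. If $L\in\Sigma^p_j$ with $j\ge1$, then $\mathrm{Sel}(L)\in\Sigma^p_j$.

**Lemma 11.** *Let $g$ be a non-uniform reduction from $\mathrm{Sel}(L)$ to $Q$. There is a polynomial $p$ such that, whenever $n>30s(s+\log n)$ and the spread of $g$ on $\{0,1\}^n$ is at most $2^{\,n-30s(s+\log n)}$, the language $L$ has a nondeterministic reduction of size $p(n)$ to $(Q,\kappa)$ at length $s$.*

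*Proof.* Take $r,m$ as above and put $e=m-2s-1$. Then
$$n-e=12s^2+9s+2+6s\lceil\log n\rceil\le30s(s+\log n).$$
So $e\ge1$, and the spread is at most $2^e$. Apply Lemma 10 with $h_w=H_w$ and $G(\Phi,x)=g(1^s0\,\Phi\,x)$. Condition (a) is Lemma 8, and (c) follows from the bound on the spread. For (b), if $\Phi$ encodes $w$, then $w$ is the only string satisfying $\varphi_{i,w_i}\in L$ for all $i$. ∎

*Proof (Theorem 7).* Suppose first that $\mathcal C=\Sigma^p_j$. Then $\mathrm{Sel}(L)$ has a reduction to $Q$ with saving $n^\varepsilon$, and we may assume $\varepsilon<1$. Fix an integer $a\ge3/\varepsilon$ and take $n=s^a$. For large $s$,
$$n>n^\varepsilon\ge s^3>30s(s+\log n),$$
so Lemma 11 applies. The finitely many remaining lengths are handled by table lookup.

For $\mathcal C=\Pi^p_j$, complement both $L$ and $Q$. Complementing the source and target preserves reductions, their spread, and nondeterministic reductions. ∎

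## 4 Weak hardness and advice

We can now prove the main theorem. By Proposition 4, its second part implies [7, Theorem 19].

**Theorem 12.** *Let $\mathcal C$ and $\mathcal C'$ be classes of the PH, and let $(Q,\kappa)$ be weakly $\mathcal C$-hard.*

1. *Suppose that $(Q,\kappa)\in\mathsf{poly\text{-}comp\text{-}}\mathcal C'$. If $\mathcal C'$ is at level at least one, then $\mathcal C\subseteq\mathcal C'/\mathrm{poly}$. If $\mathcal C'=\mathsf{PTIME}$, then $\mathcal C\subseteq\mathsf{NP}/\mathrm{poly}\cap\mathsf{coNP}/\mathrm{poly}$.*
2. *If $\mathcal C'$ is not above $\mathcal C$, then $(Q,\kappa)$ is in neither $\mathsf{poly\text{-}comp\text{-}}\mathcal C'$ nor $\mathsf{chopped\text{-}}\mathcal C'$, unless the PH collapses.*

For $\mathcal C'=\mathsf{PTIME}$, Chen's stronger hardness hypothesis gives the stronger containment $\mathcal C\subseteq\mathsf{PTIME}/\mathrm{poly}$. We do not obtain that containment from weak hardness.

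One more lemma is needed.

**Lemma 13.** *Let $\mathcal C'$ be a class of the PH at level at least one, and let $(Q,\kappa)\in\mathsf{poly\text{-}comp\text{-}}\mathcal C'$. There are $B\in\mathcal C'$ and a polynomial $p$ with the following property. If $L$ has a nondeterministic reduction of size $T$ to $(Q,\kappa)$ at length $s$, then some string $a$ of length at most $p(T)$ satisfies $y\in L\Leftrightarrow(a,y)\in B$ for all $y\in\{0,1\}^s$.*

*Proof.* Write $q\in Q\Leftrightarrow f(c(\kappa(q)),q)\in Q'$, with $Q'\in\mathcal C'$. Let $a$ contain the circuit of the reduction, and the pair $(k,c(k))$ for each of the at most $T$ parameters $k$ of its outputs. The length of $a$ is polynomial in $T$.

Given $a$, $y$ and a guess that gives an output $q$, one can compute $f(c(\kappa(q)),q)$ in polynomial time. Now $y\in L$ holds if and only if this string is in $Q'$ for *some* guess giving an output. It also holds if and only if the string is in $Q'$ for *every* such guess. Define $B$ by the first condition when $\mathcal C'=\Sigma^p_j$, and by the second when $\mathcal C'=\Pi^p_j$. ∎

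*Proof (Theorem 12).* If $\mathcal C$ is at level zero, there is nothing to prove. Otherwise the first part follows from Theorem 7 and Lemma 13. When $\mathcal C'=\mathsf{PTIME}$, apply the lemma with both $\mathsf{NP}$ and $\mathsf{coNP}$.

For the second part, let $\mathcal D$ be the class of complements of languages in $\mathcal C$. Since $\mathcal C'$ is not above $\mathcal C$, we have $\mathcal C'\subseteq\mathcal D$. Also, $\mathcal D$ contains $\mathsf{NP}$ or $\mathsf{coNP}$. So the first part would give $\mathcal C\subseteq\mathcal D/\mathrm{poly}$, and Yap's theorem applies. ∎

The assumption on advice classes cannot be weakened when $\mathcal C'$ is at level at least one.

**Theorem 14.** *Let $\mathcal C$ and $\mathcal C'$ be classes of the PH, with $\mathcal C'$ at level at least one. The following are equivalent:*

1. $\mathcal C\subseteq\mathcal C'/\mathrm{poly}$;
2. $\mathsf{chopped\text{-}}\mathcal C\subseteq\mathsf{chopped\text{-}}\mathcal C'$;
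3. *some weakly $\mathcal C$-hard problem is in $\mathsf{poly\text{-}comp\text{-}}\mathcal C'$.*

The implication from (2) to (1) is [7, Theorem 17]. Its converse is elementary, and CDLS relate their non-uniform classes to advice in a similar way. The substantial addition is (3).

*Proof.* Assume (1). Let $(Q,\kappa)\in\mathsf{chopped\text{-}}\mathcal C$ via $g(x)=f(c(\kappa(x)),x)$ and $Q'\in\mathcal C$, with $|g(x)|\le p(|\kappa(x)|)$. Let $B\in\mathcal C'$ witness $Q'\in\mathcal C'/\mathrm{poly}$. Since $Q'$ and $B$ are decidable, a shortest correct advice string $a_n$ can be computed from $n$ by exhaustive search. Append $a_0,\dots,a_{p(|k|)}$ to $c(k)$. The map $x\mapsto(a_{|g(x)|},g(x))$ is then poly-compilable, reduces $Q$ to $B$, and has output length polynomial in $|\kappa(x)|$. This proves (2).

Assume (2), and let $A$ be $\mathcal C$-complete. By Proposition 4, the problem $(A,\mathrm{len})$ witnesses (3). Finally, (3) implies (1) by Theorem 12. ∎

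The proof also gives one language for which compilation fails under every parameterization that discards $n^\varepsilon$ bits.

**Corollary 15.** *Assume $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$. There is an $\mathsf{NP}$-complete language $A$ such that $(A,\kappa)\notin\mathsf{poly\text{-}comp\text{-}coNP}$ whenever, for some $\varepsilon>0$, we have $|\kappa(x)|\le|x|-|x|^\varepsilon$ for all long $x$.*

*Proof.* Take $A=\mathrm{Sel}(\mathrm{SAT})$, with SAT encoded so that it contains no string $0^s$. For such a $\kappa$, the identity reduction has saving $n^{\varepsilon/2}$. If $(A,\kappa)$ were in the stated class, Lemmas 11 and 13 would place SAT in $\mathsf{coNP}/\mathrm{poly}$.

To see that $A$ is $\mathsf{NP}$-hard, let $y$ have length $s$, and choose $n$ polynomial in $s$ with $m\ge s$. Appendix A exhibits an index $w$ for which $H_w$ returns the first $s$ bits of its argument. Put $\varphi_{i,w_i}=y$, $\varphi_{i,1-w_i}=0^s$ and $x=y0^{m-s}$. Then $1^s0\,\Phi\,x\in A$ if and only if $y\in\mathrm{SAT}$. ∎

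A stronger assumption narrows the gap between Theorem 12 and Proposition 5.

**Proposition 16.** *Suppose that each language in $\mathsf{NP}$ has a non-uniform reduction to $(Q,\kappa)$ with some saving $\omega(\log^2n)$. Then $(Q,\kappa)\notin\mathsf{poly\text{-}comp\text{-}coNP}$, unless every language in $\mathsf{coNP}$ has nondeterministic circuits of size $2^{o(s)}$ on inputs of length $s$.*

*Proof.* Assume that $(Q,\kappa)$ is in this class. Let $L\in\mathsf{NP}$, and fix such a reduction from $\mathrm{Sel}(L)$. For a constant $K$, take $n=\lceil2^{s/K}\rceil$. Then $30s(s+\log n)\le30K(K+1)\log^2n$, so Lemma 11 applies for large $s$. By Lemma 13, the complement of $L$ has nondeterministic circuits of size $n^{O(1)}=2^{O(s/K)}$. The implied constant does not depend on $K$, and $K$ is arbitrary. ∎

## 5 Consequences for the CDLS framework

A language $D$ of pairs is *non-uniformly compilable to $\mathcal C'$*, in the sense of CDLS, if
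$$(u,v)\in D\iff(F(u,1^{|v|}),v)\in D'$$
for some $D'\in\mathcal C'$ and some $F$ with polynomially bounded output length. The function $F$ need not be computable, and it may use the length of the on-line part. Our lower bound holds for this more generous notion as well.

**Corollary 17.** *Let $\mathcal C,\mathcal C'$ be classes of the PH such that $\mathcal C'$ is not above $\mathcal C$. If $(D,\pi_1)$ is weakly $\mathcal C$-hard, then $D$ is not non-uniformly compilable to $\mathcal C'$, unless the PH collapses.*

*Proof.* In the proof of Lemma 13, store $F(k,1^j)$ for all $j\le T$ in place of $c(k)$. The advice still has length polynomial in $T$, and computability of $c$ was not used. The proof of Theorem 12 now applies. ∎

## 6 Tight thresholds for three NP-complete problems

In applications one usually reduces from a single natural problem. Translating $\mathrm{Sel}(\mathrm{SAT})$ into such a problem in the generic way loses a polynomial, so we apply Lemma 10 directly. We consider the following problems $A$, sets $S_\nu$ of instances, and functions $E$. Each instance has one fixed encoding, and clauses and edges are not repeated.

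| $A$ | $S_\nu$ | $E(\nu)$ |
|---|---|---|
| 3-SAT | formulas over $v_1,\dots,v_\nu$, with at most three literals per clause | $\nu^3$ |
| $d$-HITTING-SET, for fixed $d\ge2$ | hypergraphs on $[\nu]$ with edges of size at most $d$, and a budget $k\le\nu$ | $\nu^d$ |
| CIRCUIT-SAT | fan-in-two circuits whose gates are numbered within $[\nu]$ | $\nu\log\nu$ |

**Theorem 18.** *For each of these problems there are constants $\delta,\Delta>0$ such that the following hold.*

1. *Suppose that $A$ has a non-uniform reduction to $(Q,\kappa)$ whose spread on $S_\nu$ is at most $2^{\delta E(\nu)}$ for all large $\nu$. Then $(Q,\kappa)$ is not in $\mathsf{poly\text{-}comp\text{-}coNP}$, and hence not in $\mathsf{poly\text{-}comp\text{-}PTIME}$, unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$.*
2. *The language $A$ has a polynomial-time reduction to a problem in $\mathsf{poly\text{-}comp\text{-}PTIME}$ whose spread on $S_\nu$ is at most $2^{\Delta E(\nu)}$ for all large $\nu$.*

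*Proof.* For the second part, parameterize $A$ by the identity map and compile each instance into its answer. The identity reduction has spread at most $|S_\nu|\le2^{O(E(\nu))}$.

For the first part, let $L=\mathrm{SAT}$ and let $s$ be large. Let $b$ be the power of two with $4s+2\le b<8s+4$. Take the maps $H$ of Lemma 8 with $\ell=2s+1+\log b$. We will choose a power of two $m\ge b$ that is polynomially bounded in $s$. Split $x\in\{0,1\}^m$ into $m/b$ blocks $x_\beta$ of length $b$, and define
$$h_w(x)=H_{w'}(x_\beta)\qquad\text{for }w=(\beta,w').$$
The index $w$ has length $r=\log(m/b)+3\ell$, which is at most $7s$ for large $s$.

A set $X$ of size at least $2^{m/2}$ is contained in the product of its projections to the blocks. One projection therefore has size at least $2^{b/2}\ge2^{2s+1}$. So condition (a) of Lemma 10 holds with $e=m/2$.

We will construct, by circuits of size polynomial in $s$, an instance $I(\Phi,x)\in S_\nu$ that belongs to $A$ if and only if
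$$\exists w:\quad h_w(x)\in L\ \text{ and }\ \varphi_{i,w_i}\in L\text{ for all }i\in[r].\tag{$*$}$$
Here $\nu$ depends only on $s$, tends to infinity, and satisfies $E(\nu)\le Km$ for a constant $K$. This suffices. Indeed, put $\delta=1/(2K)$, and let $G$ be the composition of $I$ with the given reduction. Then (b) and (c) of Lemma 10 hold, and Lemmas 10 and 13 put SAT in $\mathsf{coNP}/\mathrm{poly}$ if $(Q,\kappa)\in\mathsf{poly\text{-}comp\text{-}coNP}$.

Let $V$ be a circuit that takes $\Phi$, $w=(\beta,w')$, a block $z\in\{0,1\}^b$ and $r+1$ assignments. It checks that the assignments satisfy $H_{w'}(z)$ and the formulas $\varphi_{i,w_i}$. Since $r\le7s$, its size is at most $s^a$ for a constant $a\ge2$ that does not depend on the choice of $m$. Let $t$ be the least power of two with $t\ge s^a$. For large $s$ we have $t\ge b$.

*Circuit satisfiability.* Take $m=t^2$. We use the classical fact that a Boolean function of $j$ variables has a circuit with $O(2^j/j)$ gates, constructible in polynomial time from its truth table. (Compute all functions of the last $\lfloor\log j\rfloor-1$ variables, and select among them with the other variables.)

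Apply this to each of the $b$ output bits of the map $\beta\mapsto x_\beta$. Since $m/b\ge\sqrt m$, the total size is $O(m/\log m)$. Feed the result into $V$ and hard-wire $\Phi$. The circuit obtained is satisfiable exactly when $(*)$ holds. We can take $\nu=O(m/\log m)$, so $\nu\log\nu=O(m)$.

*3-SAT.* We give the construction for any fixed $d\ge2$, taking $m=t^d$. Arrange $x$ in rows $x^\alpha\in\{0,1\}^t$, indexed by $\alpha\in[t]^{d-1}$. A block index $\beta$ consists of a row index $\alpha$ and the position of a block within that row.

Build a circuit whose inputs are $w$, the assignments, and variables $u_1,\dots,u_t$. It selects the block of $u$ at the position named by $w$ and passes it to $V$, with $\Phi$ hard-wired. For $i\in[d-1]$ and $j\in[t]$, it also has a gate $p_{i,j}$ that is true exactly when the row index named by $w$ has $\alpha_i=j$. The selection and the decoders take $O(t)$ gates. Thus $O(t)$ *gate clauses*, each with at most three literals, express that all gates are evaluated correctly and that $V$ accepts.

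For each $\alpha$ and each $j\in[t]$, add the *table clause*
$$\neg p_{1,\alpha_1}\vee\dots\vee\neg p_{d-1,\alpha_{d-1}}\vee\tilde u_j,$$
where $\tilde u_j$ is $u_j$ if $x^\alpha_j=1$ and $\neg u_j$ otherwise. These clauses say precisely that $u$ equals the row named by $w$. The resulting formula has $O(t)$ variables and is satisfiable exactly when $(*)$ holds. For $d=3$ it is an instance of 3-SAT with $\nu^3=O(m)$.

*Hitting set.* Start from the formula just constructed, and use the standard reduction to vertex cover for its gate clauses. That is, create a vertex for each literal and an edge $\{v,\neg v\}$ for each variable. Pad each gate clause to three literal occurrences by repetition, create a triangle on three new vertices, and join each of them to its literal. In addition, turn each table clause into an edge on its $d$ literals. Let $k$ be the number of variables plus twice the number of gate clauses.

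A hitting set of size at most $k$ contains exactly one literal of each variable and two vertices of each triangle. The chosen literals satisfy the table clauses. They also satisfy each gate clause, since the literal joined to the omitted vertex of its triangle must be chosen. Conversely, the true literals of a satisfying assignment extend to such a hitting set. There are $O(t)$ vertices. Adding isolated vertices so that their number $\nu$ is independent of $\Phi$, we have $\nu^d=O(m)$. ∎

Applied to the identity reduction, the theorem answers the question of the introduction. Unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$, no parameterization that retains only $o(\nu^3)$ bits of a 3CNF formula on $\nu$ variables makes 3-SAT compilable to polynomial time.

## A Proofs for Section 3.2

### A.1 Proof of Lemma 8

Read $w$ as three polynomials $\mu,\alpha,\beta\in\mathbb F_2[Z]$ of degree less than $\ell$. Let $H_w(x)$ consist of the coefficients of $Z^0,\dots,Z^{s-1}$ in
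$$\beta\sum_{i=1}^b x_i\alpha^{i-1}\ \bmod\ (Z^\ell+\mu).$$
This is computable in polynomial time. For $(\mu,\alpha,\beta)=(0,Z,1)$ and $b\ge s$, it is the first $s$ bits of $x$.

Fix $\mu$ so that the modulus is irreducible, and choose $\alpha,\beta$ independently and uniformly. For $x\ne x'$, the sum $\sum_i(x_i-x'_i)\alpha^{i-1}$ vanishes with probability at most $b/2^\ell\le2^{-2s-1}$. When it does not vanish, its product with $\beta$ is uniform, and $H_w(x)=H_w(x')$ has probability $2^{-s}$. So for independent uniform $x,x'\in X$,
$$\Pr[H_w(x)=H_w(x')]\le\frac1{|X|}+2^{-2s-1}+2^{-s}\le2^{-s}+2^{-2s}<\frac1{2^s-1}.$$
Some fixed $w$ satisfies the same bound. If $H_w(X)$ had at most $2^s-1$ elements, the Cauchy–Schwarz inequality would make this probability at least $1/(2^s-1)$. ∎

### A.2 Proof of Lemma 9

The argument is that of [1]. Let $\chi$ be the characteristic function of $L$. Let $S$ denote a set of correctly labelled $s$-bit strings. A labelled $k$-tuple is *$S$-excluded* if appending $N-k$ members of $S$, with repetition allowed, gives a member of $R$. Call $S$ *$k$-total* if every $k$-tuple has an $S$-excluded labelling. By hypothesis, the empty set is $N$-total and no set is $0$-total.

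Put $D=16Ns$. Choose the least $k$ for which there is a $k$-total set $S$ with $|S|\le(N-k)D$, and fix such a set. Then $k\ge1$. Say that a string $y$ *resolves* a $(k-1)$-tuple $u$ if $(u,y)$ has an $S$-excluded labelling whose last bit is $\chi(y)$. In that case $u$ has an excluded labelling once $(y,\chi(y))$ is added to $S$.

There is a nonempty set $U$ of $(k-1)$-tuples of which every $y$ resolves less than a $1/16$ fraction. Otherwise we could repeatedly choose a string resolving at least that fraction of the remaining tuples. Since $2^{(k-1)s}(15/16)^D<1$, at most $D$ strings would resolve them all. Adding these strings to $S$ would give a $(k-1)$-total set of size at most $(N-k+1)D$, contrary to the choice of $k$.

Choose $u_1,\dots,u_{s+1}$ independently and uniformly from $U$. A fixed $y$ resolves at least half of them with probability at most
$$2^{s+1}\,16^{-(s+1)/2}=2^{-s-1}.$$
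We can therefore fix these tuples so that every $y\in\{0,1\}^s$ resolves fewer than half of them.

For a bit $a$, consider the following test on $y$: for more than half of the indices $j$, the tuple $(u_j,y)$ has an $S$-excluded labelling with last bit $a$.

If $a=\chi(y)$, the test fails, since such indices correspond to resolved tuples. If $a\ne\chi(y)$, then $k$-totality provides such a labelling for every unresolved tuple, and the test succeeds. Thus the test holds exactly when $\chi(y)=1-a$.

Hard-wire $S$, which has at most $16N^2s$ members, and the tuples $u_j$. A circuit performs the test by guessing the indices, the labellings, the appended members of $S$, and the witnesses for $R$. Its size is polynomial in $T+N+s$. Taking $a=0$ and $a=1$ gives the two circuits required. ∎
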